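# Safety and Prescribed Performance Without Freezing: An Almost-Everywhere Theorem for Unknown Mechanical Systems with Unsaturated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking performance envelope can pinch a safe set, and barrier controllers become singular at the pinch. A common remedy is to freeze or widen the envelope. This paper determines when that concession can be avoided if torque and rate have no hard limits. The plant is a mechanical system on a compact manifold, with unknown inertia, unknown forces of at most linear growth in the velocity, and actuation collocated with a regular output. The constraints are encoded in one smooth function whose zero set has only nondegenerate singularities. On a finite horizon, a memoryless barrier law that measures only the output enforces them from almost every feasible state, at every initial time, if and only if no component of the feasible set collapses to a point. In that case the peak rate has a polynomial tail on each compact set of initial states. A suitable constraint function exists whenever every point of a compact set of initial outputs admits a continuous feasible path. For spacecraft boresight alignment among disjoint forbidden cones, it is given in closed form for almost every repulsion gain.

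## I. INTRODUCTION

An imaging spacecraft must bring its boresight to a target with prescribed accuracy while keeping it away from bright objects. The Artificial Potential Field (APF) method addresses the safety requirement, and Prescribed Performance Control (PPC) [2], [3] addresses the accuracy requirement. Lei et al. [1] combine them and identify two sources of contradiction: a detour around a forbidden cone delays convergence, and so does a rate limit. Either can drive the error onto its envelope, where the control law is singular. Their solution freezes the performance mechanism while the contradiction lasts.

This leaves a basic question unanswered. When does the geometry of the safe set actually force performance to be given up?

Navigation functions give safe convergence from almost every initial position [4], and they extend to mechanical systems with unknown inertia [5]. Almost-global convergence also has some robustness to disturbances [6]. These guarantees are asymptotic. A trajectory can linger near a saddle for arbitrarily long, so no envelope is enforced.

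Within PPC, the envelope is relaxed in [7] and reshaped around obstacles in [8]. Prescribed-time navigation is obtained for a kinematic robot in [9]. For spacecraft, it is obtained in [10] by generating a reference and tracking it with a disturbance observer. Closest to the present work, [11], [12] merge all constraints into one scalar function and apply PPC to it. They assume concavity or invexity, so that every critical point of this function is a global maximum. This excludes the saddles that obstacles create. Velocity-free funnel tracking is treated in [13] using stored position data.

This paper allows the feasible set to pinch, split and develop holes. The main contributions are as follows.

1. For nondegenerate constraints and unsaturated inputs, we give a necessary and sufficient condition for a memoryless, velocity-free, model-free law to succeed from almost every state. We also bound the volume of the initial states that produce large rates (Theorem 1).
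2. For arbitrary open constraints on a finite horizon, the existence of continuous feasible paths is enough to construct such a law (Theorem 2).
3. For disjoint forbidden cones, placing an APF of the type used in [1] inside the PPC barrier enforces safety and the unmodified envelope from almost every feasible state. This holds for almost every repulsion gain, every inertia and every bounded disturbance (Theorem 3).

The exceptional null set depends on the plant and the disturbance. The hard rate limit of [1] is not enforced.

The proof bounds the phase volume of the trajectories that approach a singularity. This strategy comes from the work of Saari [14], and of Fleischer and Knauf [15], on the improbability of collisions in celestial mechanics. The new ingredients are an energy bound at a pinch and a sign argument that needs no estimate of the barrier force.

**Notation.** The letters $C,c_0$ denote positive constants that may change from line to line. They may depend on the plant, but the controller uses none of them. "Volume" and "almost every" refer to the phase volume $dq\,dp$, where $p$ is the momentum.

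## II. PROBLEM FORMULATION

### A. The Mechanical System

On a horizon $[0,T]$, consider

$$
\frac{d}{dt}\frac{\partial\mathcal K}{\partial v}-\frac{\partial\mathcal K}{\partial q}=F(t,q,v)+Dy(q)^{\mathsf T}u,\qquad v=\dot q, \tag{1}
$$

with configuration $q\in Q$, kinetic energy $\mathcal K=\frac12|v|^2$ and measured output $y(q)\in Y$. Let $n=\dim Q$ and $d=\dim Y$.

**Assumption 1.** $Q$ and $Y$ are compact smooth manifolds without boundary, $Y$ is connected, and $y$ is a smooth submersion. The norm $|\cdot|$ comes from an unknown smooth Riemannian metric. The unknown force $F$ is measurable in $t$ and $C^1$ in $(q,v)$, with derivatives bounded on bounded sets. It satisfies $|F|\le C(1+|v|)$ and $|\partial_vF|\le C$.

A rigid spacecraft has $Q=SO(3)$ and $y=Rb\in\mathbb S^2$, where $b$ is the body-fixed boresight. The assumption also allows unactuated hinged appendages, gravity, viscous friction and bounded disturbances of any size.

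### B. Safety and Performance Constraints

The constraints are written as

$$
\alpha(t,q):=a(t,y(q))>0, \tag{2}
$$

with $a$ smooth. Sections V and VI construct $a$ from separate safety and performance requirements.

**Definition 1.** An *event* is a point $(t,y)$ where $a=0$ and $d_ya=0$. It is *nondegenerate* if $\partial_ta\ne0$ and the Hessian of $a$ in $y$ is invertible. Let $\nu$ be the number of positive eigenvalues of that Hessian. A nondegenerate event with $\nu=0$ is a *collapse* if $\partial_ta<0$, and a *birth* if $\partial_ta>0$.

At a collapse, a component of the feasible set shrinks to a point. An event with $\nu\ge1$ closes or opens a passage, or creates or fills a hole.

**Assumption 2.** All events are nondegenerate.

This means that the map $(t,y)\mapsto(a,d_ya)$ is transverse to zero. In particular, there are finitely many events.

### C. Control Problem Statement and Major Challenge

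*1) Problem Statement:* Find a law $u(t,y)$, independent of the plant, that maintains (2) without modifying $a$.

*2) Major Challenge:* At time $\tau$ before a passage closes, its width is of order $\tau^{1/2}$ and its walls move at speed of order $\tau^{-1/2}$. A trajectory bouncing between them gains unbounded energy. The available momenta grow as fast as the available positions shrink, so the smallness of the passage does not by itself make failure unlikely.

## III. APF-PPC CONTROL SCHEME

### A. Barrier Function Design

**Assumption 3.** The barrier $V$ is smooth on $(0,\infty)$ and tends to $+\infty$ at $0$. With $\beta=-V'$, it satisfies $V(s)\ge1$ and $0\le s\beta(s)\le V(s)$ for $0<s\le\max a$.

After adding a constant, both $k\ln(1/s)$ and $k/s$ qualify for every $k>0$.

### B. Control Law

The control law is

$$
u=\beta(a)\,d_ya. \tag{3}
$$

Identify forces with vectors through the kinetic metric, and let $\nabla$ denote its gradient and connection. The closed loop and its energy are

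$$
\frac{Dv}{dt}=\beta(\alpha)\nabla\alpha+F,\qquad E=\tfrac12|v|^2+V(\alpha). \tag{4}
$$

While $E$ is bounded, the state stays in a compact subset of $\{\alpha>0\}$. The input is then bounded and the solution can be continued. Hence a solution that ceases to exist has $\sup E=\infty$.

## IV. FEASIBILITY ANALYSIS

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose that no collapse occurs in $(0,T]$, and let $s\in[0,T)$. From almost every state with $\alpha(s,q)>0$, the solution of (1), (3) exists on $[s,T]$, satisfies (2) and has bounded input.*

*More precisely, for every compact set $\mathcal A$ of states with $\alpha(s,q)>0$, there are $C,\gamma>0$ such that*

$$
\operatorname{vol}\Big\{\text{states in }\mathcal A:\ \sup_{[s,T]}E>M^2\Big\}\le CM^{-\gamma},\qquad M\ge1. \tag{5}
$$

*If all events in $[s,T]$ occur at one time and have $\nu\ge\nu_0\ge1$, then any $\gamma\in(0,\nu_0)$ is allowed.*

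*(b) Suppose that a collapse occurs in $(0,T]$. Then, for some $s$, there is a nonempty open set of feasible states from which no controller maintains (2) on $[s,T]$.*

The proof occupies the rest of this section.

### A. Energy Balance and Phase Volume

Without $F$, the system (4) is Hamiltonian. By Liouville's formula, its flow therefore has Jacobian $\exp\int\operatorname{tr}\partial_vF\,dt$. By Assumption 1, *the flow changes volumes by at most a constant factor*, in either time direction, wherever it is defined.

Call a time-dependent vector field $w$ on $Y$ *adapted*, with multiplier $g$, if

$$
\partial_ta+d_ya(w)=g\,a.
$$

Adapted fields can be patched by a partition of unity. Let $W$ be the lift of $w$ that is orthogonal to the fibres of $y$. Then $\partial_t\alpha+d\alpha(W)=g\alpha$, and differentiation along (4) gives

$$
\frac{d}{dt}\big(E-\langle v,W\rangle\big)
=-g\,\alpha\beta(\alpha)-\langle\nabla_vW,v\rangle-\langle\partial_tW,v\rangle+\langle F,v-W\rangle. \tag{6}
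$$

**Lemma 1.** *On a compact time interval without events, $E(t)\le CE(s)$ whenever $s\le t$.*

*Proof.* Fix a metric on $Y$ and set

$$
w=-\frac{\partial_ta\,\operatorname{grad}a}{|\operatorname{grad}a|^2+a^2},\qquad
g=\frac{a\,\partial_ta}{|\operatorname{grad}a|^2+a^2}. \tag{7}
$$

This field is adapted and is smooth away from events. For large $C_0$, the function $N=E-\langle v,W\rangle+C_0$ is comparable to $E$. By (6) and Assumption 3, $\dot N\le CN$. ∎

### B. Energy Growth Near an Event

Shift time so that $0$ is an event time. By the Morse lemma with parameters [16], each event at this time has smooth local coordinates $x=X(t,y)$, vanishing at the event, in which

$$
a=c(t)+\tfrac12x^{\mathsf T}Sx,\qquad c(0)=0,\quad\dot c(0)\ne0. \tag{8}
$$

Here $S$ is diagonal, with $\nu$ entries equal to $1$ and the others equal to $-1$.

**Lemma 2.** *Let $0<\epsilon<1/4$. For all sufficiently small $\tau_0>0$, there is $C$ such that*

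$$
E(t)\le C\,E(-\tau_0)\,|t|^{-1-2\epsilon},\qquad-\tau_0\le t<0, \tag{9}
$$

$$
E(t)\le C\big(E(\tau)+\tau^{-1}\big)\tau^{-2\epsilon},\qquad0<\tau\le t\le\tau_0. \tag{10}
$$

*Proof.* Let $\delta>0$ be small. Choose a smooth, compactly supported function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/\delta]$ and $|s\chi'(s)|\le\delta$. In each chart (8), put

$$
w=w_0+\chi\frac{\dot c}{2c}\,x-(1-\chi)\,\dot c\,\frac{Sx}{|x|^2},\qquad\chi=\chi(|x|^2/|t|). \tag{11}
$$

The smooth field $w_0$ is the velocity of the points with constant coordinate $x$. By (8), $w$ is adapted with $g=\chi\dot c/c$.

Patch (11) to (7) with a fixed partition of unity. For small $|t|$, we have $\chi=0$ on the overlaps. Thus $g$, $w$ and the derivatives of $w$ are bounded there and outside the charts. Since $\dot c/c=1/t+O(1)$,

$$
|W|\le C|t|^{-1/2},\qquad|\partial_tW|\le C|t|^{-3/2}. \tag{12}
$$

We have $|D_x\chi|\le2\delta/|x|$, and $|x|^2\ge|t|/\delta$ wherever $\chi\ne1$. Hence the Jacobian of (11) is

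$$
D_xw=\frac{\chi}{2t}I+O(\delta/|t|)+O(1),
$$

with implied constants independent of $\delta$.

Write $W=\sum_jw^jH_j$, where $H_j$ is the orthogonal lift of $\partial/\partial x_j$. The vector $v_h=\sum_jdx_j(v)H_j$ is an orthogonal projection of $v$, so $|v_h|\le|v|$. It follows that

$$
\langle\nabla_vW,v\rangle=\frac{\chi}{2t}|v_h|^2+O\big(\delta/|t|+1+|W|\big)|v|^2 .
$$

Put $\iota=1$ for $t<0$ and $\iota=0$ for $t>0$. For $|t|$ small, depending on $\delta$, we obtain

$$
-g\le\frac{\iota+C_1\delta}{|t|},\qquad
-\langle\nabla_vW,v\rangle\le\frac{\iota+C_1\delta}{|t|}\cdot\frac{|v|^2}{2},
$$

where $C_1$ is independent of $\delta$. Insert these bounds and (12) in (6). Using $0\le\alpha\beta(\alpha)\le V(\alpha)$ and Young's inequality,

$$
\frac{d}{dt}\big(E-\langle v,W\rangle\big)\le\frac{\iota+(C_1+1)\delta}{|t|}E+\frac{C}{t^2}.
$$

For large $C_0$, the function $N=E-\langle v,W\rangle+C_0/|t|$ satisfies

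$$
(1-\delta)E\le N\le C(E+1/|t|).
$$

Choosing $\delta$ small in terms of $\epsilon$ gives $\dot N\le(\iota+2\epsilon)N/|t|+C/t^2$. Therefore

$$
\frac{d}{dt}\big(|t|^{1+2\epsilon}N\big)\le C|t|^{2\epsilon-1}\quad(t<0),\qquad
\frac{d}{dt}\big(t^{-2\epsilon}N\big)\le Ct^{-2-2\epsilon}\quad(t>0).
$$

Integration, together with $E\ge1$, yields (9) and (10). ∎

### C. Trajectories That Miss the Event

Let $Z\subset Q$ be the union of the fibres over the events at time $0$. Fix $\epsilon$ and a small $\tau_0\le1/4$. For $E_0\ge1$ and $0<\tau\le\tau_0$, define

$$
\Lambda=E_0\tau^{-2\epsilon}.
$$

In this subsection and the next, constants are independent of $E_0$ and $\tau$. By (9), a solution with $E(-\tau_0)\le E_0$ satisfies

$$
E(t)\le C\Lambda/|t|,\qquad-\tau_0\le t\le-\tau. \tag{13}
$$

**Lemma 3.** *There is $L$ such that, if $E(-\tau_0)\le E_0$ and $\operatorname{dist}(q(-\tau),Z)>L\sqrt{\Lambda\tau}$, then the solution exists on $[-\tau_0,\tau_0]$ and satisfies*

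$$
E\le CE_0\tau^{-1-4\epsilon}. \tag{14}
$$

*Proof.* On $[-\tau,\tau]$, use the patched field (11) with $\chi\equiv0$. While $\operatorname{dist}(q,Z)\ge\sqrt\tau$, we have $|x|\ge c_0\sqrt\tau$ in the charts. Consequently,

$$
|W|\le C\tau^{-1/2},\qquad|\nabla W|+|\partial_tW|\le C/\tau,\qquad|g|\le C.
$$

For large $C_0$, the function $N=E-\langle v,W\rangle+C_0/\tau$ is comparable to $E+1/\tau$, and (6) gives $\dot N\le CN/\tau$.

Thus $E\le C\Lambda/\tau$, and the distance travelled is at most $C_2\sqrt{\Lambda\tau}$. Take $L=C_2+1$. Then the distance to $Z$ never falls to $\sqrt\tau$, so the energy bound holds up to time $\tau$. Now (10) and (13) give (14). ∎

### D. Trajectories That Approach the Event

Along a positive direction of the Hessian, the barrier force pushes away from the event. The next lemma uses only this sign.

**Lemma 4.** *Let scalar absolutely continuous functions satisfy*

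$$
\dot\eta=\sigma+e_1,\qquad\dot\sigma=\kappa(t)\eta+e_2
$$

*on $[t_0,t_1]$, where $\kappa\ge0$ is integrable. Suppose that $|e_1|\le A$, $\int|e_2|\,dt\le A$ and $|\sigma(t_0)|\le A$. Then, for $t_0\le t<t_1$,*

$$
|\eta(t)|\le|\eta(t_1)|+3A(t_1-t),\qquad|\sigma(t)|\le2A+\frac{|\eta(t_1)|}{t_1-t}. \tag{15}
$$

*Proof.* Suppose that $\eta(t)\ge0$ and $\sigma(t)<-2A$. On any interval $[s,t]$ where $\sigma\le-A$, we have $\dot\eta\le0$ and hence $\eta\ge0$. It follows that $\sigma(s)\le\sigma(t)+A<-A$. By continuity this persists back to $t_0$, contradicting $|\sigma(t_0)|\le A$.

By symmetry, $\eta\sigma\le0$ therefore implies $|\sigma|\le2A$. Hence $d|\eta|/dt\ge-3A$ almost everywhere, which is the first bound.

If $\eta(t)\ge0$ and $\sigma(t)>2A$, the same argument run forward gives $\sigma\ge\sigma(t)-A$ on $[t,t_1]$. Thus $\eta(t_1)\ge(\sigma(t)-2A)(t_1-t)$. Together with the symmetric case, this gives the second bound. ∎

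**Lemma 5.** *Let $1\le\nu_0\le n$, and suppose that every event at time $0$ is a birth or has $\nu\ge\nu_0$. The states at time $-\tau_0$ with*

$$
E(-\tau_0)\le E_0,\qquad\operatorname{dist}(q(-\tau),Z)\le L\sqrt{\Lambda\tau}
$$

*form a set of volume at most $CE_0^{2n}\tau^{\nu_0/2-5n\epsilon}$.*

*Proof.* We bound the volume of this set after transporting it to the intermediate time $-\sqrt\tau$.

*Step 1: localization.* For a given solution, let $q_*\in Z$ be a point nearest to $q(-\tau)$. By (13), on $[-\tau_0,-\tau]$,

$$
|v(t)|\le C\sqrt{\Lambda/|t|},\qquad\operatorname{dist}(q(t),q_*)\le C\sqrt{\Lambda|t|}. \tag{16}
$$

Cover $Z$ by finitely many charts $(x,z)$, where $x=X(t,y(q))$ and $z$ denotes $n-d$ fibre coordinates. Put $\tau_1=c_0/\Lambda$, with $c_0\le\tau_0$ small.

If $\sqrt\tau>\tau_1$, the whole set $\{E\le E_0\}$ has volume at most

$$
CE_0^{n/2}\le C\Lambda^{n/2}(\Lambda\sqrt\tau)^{\nu_0}\le C\Lambda^{2n}\tau^{\nu_0/2},
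$$

which is enough. So assume $\sqrt\tau\le\tau_1$.

By (16), the solution stays in one chart during $[-\tau_1,-\tau]$. This cannot be the chart of a birth, since there $a<0$ for $t<0$. Hence the event has $\nu\ge\nu_0$.

*Step 2: equations in the chart.* Let $(\xi,\zeta)$ be the momenta conjugate to $(x,z)$. Let $G(t,x,z)$ be the $xx$ block of the inverse mass matrix. The time dependence of the chart adds to the Hamiltonian a smooth term linear in the momenta. By (8), Hamilton's equations give

$$
\dot x=G\xi+O(1+|\zeta|),\qquad
\dot\xi=\beta(\alpha)Sx+O(1+|v|^2),\qquad
\dot\zeta=O(1+|v|^2).
$$

Set $A=\Lambda\ln(1/\tau)\ge\Lambda$. By (16), the momenta at time $-\tau_1$ are $O(\Lambda)$, and

$$
\int_{-\tau_1}^{-\tau}(1+|v|^2)\,dt\le CA.
$$

Hence $|\zeta|\le CA$ on $[-\tau_1,-\tau]$.

Let $z_*$ be the fibre coordinate of $q_*$, and put $G_*=G(0,0,z_*)$. Multiplying the two bounds in (16) gives $|(G-G_*)\xi|\le C\Lambda$. Therefore

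$$
\dot x=G_*\xi+e_1,\qquad\dot\xi=\beta(\alpha)Sx+e_2, \tag{17}
$$

where $|e_1|$, $\int|e_2|\,dt$ and $|\xi(-\tau_1)|$ are all at most $CA$.

*Step 3: the positive directions.* Choose $P$ with $PP^{\mathsf T}=G_*$ and $P^{\mathsf T}SP=\operatorname{diag}(\kappa_j)$. The matrices $P$ and $P^{-1}$ are uniformly bounded, and exactly $\nu$ of the numbers $\kappa_j$ are positive.

Put $\eta=P^{-1}x$ and $\sigma=P^{\mathsf T}\xi$. By (17), Lemma 4 applies to each pair $(\eta_j,\sigma_j)$ with $\kappa_j>0$, with $CA$ in place of $A$. Moreover, $|\eta_j(-\tau)|\le C\sqrt{\Lambda\tau}$. At time $-\sqrt\tau$, (15) therefore gives

$$
|\eta_j|\le CA\sqrt\tau,\qquad|\sigma_j|\le CA.
$$

Let $\Pi(z)$ be the spectral projection of $G(0,0,z)S$ associated with its positive eigenvalues. It has rank $\nu$. It is smooth in $z$, because the eigenvalues are real and bounded away from zero. Since $G_*S=P\operatorname{diag}(\kappa_j)P^{-1}$, the preceding bounds say that

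$$
|\Pi x|\le CA\sqrt\tau,\qquad|\Pi^{\mathsf T}\xi|\le CA \tag{18}
$$

with $\Pi=\Pi(z_*)$. At the same time, (16) gives

$$
|x|+|z-z_*|\le C\sqrt\Lambda\,\tau^{1/4},\qquad|\xi|\le C\sqrt\Lambda\,\tau^{-1/4}. \tag{19}
$$

Replacing $\Pi(z_*)$ by $\Pi(z)$ changes the two left sides of (18) by at most $C\Lambda\sqrt\tau$ and $C\Lambda$, respectively. Thus (18) also holds with $\Pi=\Pi(z)$, which depends only on the current state.

*Step 4: volume.* Fix $z$. By (18) and (19), each of the $\nu$ positive directions contributes phase area at most $CA^2\sqrt\tau$. Each of the other $d-\nu$ output directions contributes at most $C\Lambda$. The momenta $\zeta$ occupy volume at most $CA^{n-d}$.

Integrating over $z$ and summing over the charts bounds the volume at time $-\sqrt\tau$ by

$$
C(A^2\sqrt\tau)^\nu\Lambda^{d-\nu}A^{n-d}\le CA^{2n}\tau^{\nu_0/2}\le CE_0^{2n}\tau^{\nu_0/2-5n\epsilon}.
$$

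Transport back to time $-\tau_0$ changes this by at most a constant factor. ∎

### E. Proof of Theorem 1

*(a)* The compact set $\mathcal A$ stays in a compact subset of $\{\alpha>0\}$ for a short time. We may therefore assume that $s$ is not an event time. If $T$ is one, extend the data slightly beyond $T$.

At each event time, Lemma 5 applies with some $\nu_0\ge1$. Given $0<\gamma<\nu_0$, choose $\epsilon$ so that

$$
\frac{\nu_0/2-5n\epsilon}{1+4\epsilon}\ge\frac\gamma2.
$$

Combine Lemmas 3 and 5, and put $H=C\tau^{-1-4\epsilon}$ with the constant of (14). This gives

$$
\operatorname{vol}\Big\{E(-\tau_0)\le E_0,\ \sup_{[-\tau_0,\tau_0]}E>HE_0\Big\}\le CE_0^{2n}H^{-\gamma/2}. \tag{20}
$$

After enlarging $C$, this holds for all $H\ge1$. If there is one event time, (20) and Lemma 1 prove (5) with the stated exponent.

In general, choose disjoint windows around the event times and use (20) with $\gamma=1/2$. Fix $\delta\in(0,1)$. If the energy entering a window is at most $E_0$, take $H=(E_0^{2n}/\delta)^4$. After discarding initial states of volume at most $C\delta$, the energy is at most $CE_0^{8n+1}\delta^{-4}$ until the next window.

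After finitely many windows, the discarded volume is at most $C\delta$. Every remaining solution satisfies $E\le C\delta^{-\ell}$ on $[s,T]$, for a fixed $\ell$. This proves (5) for some $\gamma>0$.

Letting $M\to\infty$ shows that the states in $\mathcal A$ with unbounded energy form a null set. Countably many compact sets exhaust the feasible states, which proves (a).

*(b)* At a collapse, (8) reads $a=c(t)-\frac12|x|^2$, with $c(t)>0$ for small $t<0$ and $c(0)=0$. On a fixed small sphere $|x|=\varrho$, we have $a<0$ for all small $|t|$. A feasible continuous motion that starts inside this sphere shortly before the event cannot leave it. At the event time, no point inside is feasible. Since $y$ is onto, the corresponding initial states form a nonempty open set. ∎

**Remark 1.** For one event, the exponent in (5) cannot in general exceed $\nu$. Take a flat torus with $y=q$, $F=0$ and $\beta(s)=1/s$. Let $a=-t+|y|^2/2$ near $y=0$, and let $a$ be positive elsewhere for small $|t|$. Then $\nu=d$.

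For $t<0$, the acceleration near the origin is at most $(2|t|)^{-1/2}$, which is integrable. Hence the states with $0<|y|<\varrho$ and $|v|<1$ at time $0$ come from one fixed compact set of initial states. Their volume is proportional to $\varrho^\nu$. Feasibility at time $2\varrho^2$ requires $|y|>2\varrho$, so their speed must exceed $1/(2\varrho)$.

## V. FURTHER DISCUSSION ON CONTRADICTED CONSTRAINTS

Let $\mathcal O\subset[0,T]\times Y$ be any relatively open set of admissible pairs $(t,y)$. It may encode overlapping or moving cones, a moving target and any continuous envelope. No controller can succeed from $y_0$ unless some continuous path starting at $y_0$ has its graph in $\mathcal O$. Up to a null set of states, this kinematic condition is also sufficient.

**Theorem 2.** *Let $Y_0\subset Y$ be compact. Suppose that every point of $Y_0$ is the starting point of a continuous path on $[0,T]$ with graph in $\mathcal O$. Then there is a smooth function $a$, satisfying Assumption 2 and having no collapse, such that*

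$$
a(0,\cdot)>0\ \text{ on }Y_0,\qquad\{a\ge0\}\subset\mathcal O.
$$

*Consequently, a single law (3) keeps every plant satisfying Assumption 1 inside $\mathcal O$ on $[0,T]$, from almost every initial state with output in $Y_0$.*

*Proof.* Embed $Y$ in Euclidean space and smooth the given paths. By compactness, there are finitely many paths $y_1(t),\dots,y_N(t)$ and radii $r_i>0$ with the following properties:

- The open balls of radius $r_i$ about $y_i(0)$ cover $Y_0$.
- The closed tube of radius $2r_i$ about the path $y_i$ lies in $\mathcal O$.
- The function $h_i=1-|y-y_i(t)|^2/r_i^2$ has $|\operatorname{grad}h_i|^2\ge c_0$ on $Y$ wherever $-3\le h_i\le1/2$.

The last property holds for small radii. For large $\lambda$, define

$$
a_0=\sum_{i=1}^Ne^{\lambda h_i}-1 .
$$

Then $a_0(0,\cdot)>0$ on $Y_0$. If $a_0\ge-1/2$, some index $i$ has $e^{\lambda h_i}\ge1/(2N)$. For large $\lambda$ this gives $h_i\ge-3$, so the point lies in $\mathcal O$.

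If also $a_0\le1/2$, the same index has $h_i\le1/2$. The Laplacian on $Y$ then satisfies

$$
\Delta a_0=\sum_ie^{\lambda h_i}\big(\lambda^2|\operatorname{grad}h_i|^2+\lambda\Delta h_i\big)\ge\frac{c_0\lambda^2}{2N}-C\lambda>0 .
$$

Now let $a=a_0+l$, where $l$ is a small affine function of the ambient coordinates. Both required inclusions persist, and $\Delta a>0$ on $\{a=0\}$. Hence every event has $\nu\ge1$.

Varying $l$ changes $a$ and $d_ya$ arbitrarily at any given point. By the parametric transversality theorem [17], $(a,d_ya)$ is transverse to zero for almost every $l$, which is Assumption 2. Theorem 1 completes the proof. ∎

## VI. APPLICATION TO BORESIGHT ALIGNMENT

For disjoint cones, no path construction is needed. Consider

$$
\dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+u+d_{\rm ext}(t),\qquad y=Rb .
$$

Let $\Theta$ be the angle from $y$ to a fixed target $r$, and put $x_e=1-\cos\Theta$. Let $\phi_i$ be the angle from $y$ to the fixed axis $f_i$ of a forbidden cone of half-angle $\theta_i>0$. Choose acting radii $\bar\theta_i>\theta_i$ such that the closed caps $\{\phi_i\le\bar\theta_i\}$ are disjoint and exclude $r$.

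Let $\psi_i$ be smooth on $(\theta_i,\pi]$ and zero on $[\bar\theta_i,\pi]$. Assume that $\psi_i'<0$ on $(\theta_i,\bar\theta_i)$ and that $\psi_i\to\infty$ at $\theta_i$. Following the multiplicative form in [1], define outside the cones

$$
U=x_e\Big(1+k\sum_i\psi_i(\phi_i)\Big).
$$

Let the envelope $\rho$ be smooth, with $\dot\rho<0$ and $\rho\to\rho_\infty>0$. Apply

$$
u=-\frac{k_B}{\rho(t)-U}\;b\times R^{\mathsf T}\operatorname{grad}U-K\omega,\qquad k_B>0,\quad K\ge0. \tag{21}
$$

For $K=0$, this law needs no rate measurement and no torque about the boresight.

**Theorem 3.** *For almost every $k>0$, the following holds for every inertia $J=J^{\mathsf T}>0$ and every bounded measurable $d_{\rm ext}$. From almost every state with $U<\rho(0)$, the solution under (21) exists for all $t\ge0$ and satisfies*

$$
\phi_i(t)>\theta_i\ \text{ for all }i,\qquad x_e(t)<\rho(t).
$$

*Suppose in addition that $K>0$, $\dot\rho\to0$, and $\rho_\infty$ is a regular value of $U$. Then $\omega$ and $u$ are bounded on $[0,\infty)$ along these solutions. In each compact set of feasible initial states, those for which $\|\omega\|$ ever exceeds $M$ have volume $O(M^{-\gamma})$ for some $\gamma>0$.*

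*Proof.* We classify the critical points of $U$ by a curvature comparison, as in the theory of navigation functions [4], [18].

Outside the open acting annuli, $U$ agrees with $x_e$ to infinite order. The only possible critical points there are $r$, where $U=0$, and the nondegenerate maximum $-r$.

Inside an annulus, drop the index and regard $U$ as a function of $(\Theta,\phi)$. We have $U_\phi<0$, so $-r$ is not critical if it lies there. Elsewhere $U_\Theta>0$, and both angles have unit gradients. A critical point therefore satisfies

$$
\operatorname{grad}\Theta=\operatorname{grad}\phi,\qquad U_\Theta+U_\phi=0.
$$

Thus the minimal geodesics from this point to $r$ and to $f$ start in the same direction. Since $r$ is outside the acting cap, $\Theta=\phi+\Theta_f$, where $\Theta_f$ is the angle between $r$ and $f$.

By reflection symmetry, the Hessian is diagonal in the directions along and across this geodesic. Its transverse entry is

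$$
U_\Theta\cot\Theta+U_\phi\cot\phi=U_\Theta(\cot\Theta-\cot\phi)<0.
$$

Along the geodesic, put $e(\phi)=1-\cos(\phi+\Theta_f)$. Then $e'>0$ for $\Theta<\pi$, and

$$
\frac{dU}{d\phi}=e'(1-k\Psi),\qquad\Psi=-\frac{(e\psi)'}{e'} .
$$

The other diagonal entry is $-ke'\Psi'$. It is nonzero whenever $1/k$ is a regular value of $\Psi$. By Sard's theorem, this holds for all cones for almost every $k$.

Fix such a $k$. Flatten $U$ smoothly and monotonically to a constant above the level $\rho(0)+1$. Extend it by that constant over the cones, and set $a=1-U/\rho$.

Events occur only at critical points of $U$ with value $\rho(t)>0$. There $\partial_ta=\dot\rho/\rho\ne0$, and the Hessian of $a$ is invertible with $\nu\ge1$. The law (21) is (3) with $\beta(s)=k_B/s$, once $d_{\rm ext}-K\omega$ is included in $F$.

Applying Theorem 1 for $T=1,2,\dots$ gives $U<\rho$ for all time, from almost every state. This keeps $y$ outside the cones and gives $x_e\le U<\rho$.

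For the last assertions, put $N=E-\mu\langle v,\nabla\alpha\rangle$ with $\mu>0$ small. Then $N$ is comparable to $E$, and (4) gives

$$
\dot N\le-c_0|v|^2+C+\beta(\alpha)\big(|\partial_t\alpha|-\mu|\nabla\alpha|^2\big).
$$

Since $\rho_\infty$ is a regular value, $|\nabla\alpha|$ is bounded below where $\alpha$ is small and $t$ is large. Also $\partial_t\alpha\to0$ uniformly, and $\beta(\alpha)\ge V(\alpha)-C$.

Hence $\dot N\le-c_0N+C$ after a time $t_1$ that is independent of the solution. It follows that $E(t)\le CE(t_1)$ for $t\ge t_1$. This bounds $\omega$ and $u$, and it extends (5) from $[0,t_1]$ to $[0,\infty)$. ∎

**Remark 2.** "Almost every state" cannot be replaced by "every state". Suppose that $\{U<\rho(0)\}$ contains a loop separating two cones, and that a later feasible set lies in a cone-free disc. Lift the loop to a loop of initial states. If all these solutions survived, the flow would contract the loop without crossing a cone, which is impossible.

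**Remark 3.** Under the additional hypotheses of Theorem 3, suppose that a freezing mechanism such as that of [1] is armed only when $\|\omega\|$ exceeds $M$. Within a given compact set of initial states, it is triggered only from a subset of volume $O(M^{-\gamma})$.

## VII. CONCLUSION

This paper determined when a hard envelope and safety constraints, encoded in one smooth nondegenerate function, can be enforced from almost every state of an unknown mechanical system with unsaturated inputs. The only obstruction is the collapse of a feasible component, which defeats every controller. All other changes of topology are crossed from almost every state by a barrier law with no freezing, adaptation or velocity feedback.

Two questions remain open. One is whether the same conclusion holds for a sum of separate barriers, whose feasible set has corners. The other is whether it extends to degenerate events.
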